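# Pricing a Large Network of Products under Unknown Demand: A Counting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $N$ products for $T$ periods without knowing the matrix of a linear demand model. Keskin, Simchi-Levi and Talwai (2021) bound the seller's regret under $L_0$, off-diagonal and spectral sparsity, using PAC-Bayesian confidence sets. We derive all of their guarantees from one elementary argument. In $2N$ periods the seller can obtain an unbiased demand sample at every price on a finite menu, however long the menu is. Discarding bad prices then gives regret of order $\sqrt{NT\log (TM)}$ for a menu of size $M$, and each sparsity framework reduces to a short count of prices. The bounds improve slightly, and the rate $N\sqrt{T\log T}$ turns out to need no sparsity. Separately, we give a short analysis of the original policy.

## 1. Introduction

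A seller who does not know how demand responds to prices has to experiment, and experiments cost revenue. With $N$ products there are $N^2$ price sensitivities, so one expects this cost to grow quickly unless the product network has some structure.

Keskin, Simchi-Levi and Talwai (2021), henceforth KST, state four regret bounds under three kinds of structure. Their proofs estimate the whole sensitivity matrix. This paper shows that the proofs become much shorter if one estimates only the revenues of the prices that might be optimal.

### 1.1 Related Work

Keskin and Zeevi (2014) and den Boer (2014) study pricing and learning for a fixed set of products. Mueller et al. (2019) treat many products under a low-rank assumption. We know of no later proof of the bounds of KST.

Our tools come from the bandit literature. Successive elimination is due to Even-Dar et al. (2006). Its combination with experimental design is standard for linear bandits (Lattimore and Szepesvári 2020, Chapter 22; Wang 2026), although a direct application to our quadratic revenue would work in dimension of order $N^2$. Hanna et al. (2023) restrict attention to the optimal actions of a net of parameters. Bounds that multiply a rank by the logarithm of a number of candidates also arise for bilinear classes (Du et al. 2021).

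The spanners we use were introduced by Hazan and Karnin (2016), following Awerbuch and Kleinberg (2008). Lemma 1 and its exchange argument are known (Madan et al. 2019, Bhaskara et al. 2023), and we include the proof.

### 1.2 Overview of Main Contributions

Our main contribution is a single proof that an admissible policy attains each of the four bounds of KST, up to constant factors. We keep their subexponential noise, their dependence on the model parameters, and their confidence level simultaneously over all horizons. The proof consists of a determinant comparison, a Chernoff bound and three volume counts. It does without their variational inequality, confidence ellipsoids, Tauberian theorem, interpolation theory and Gaussian small-ball asymptotics.

Second, the argument gives more. It removes a logarithmic factor throughout, makes the off-diagonal assumption unnecessary, and lowers the spectral rate from $N\sqrt T$ to $\sqrt{NT}$, up to logarithms.

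Our policy differs from theirs. Some change is unavoidable, because their off-diagonal bound fails for their policy as defined. For the other three bounds, Section 3.4 also gives a short proof for their own policy, with its normalization corrected. The main proof does not use that section.

## 2. Model and Preliminaries

In period $t$ the seller uses past observations to choose a price vector $p_t$ in $\mathcal P=\{p\in\mathbb R^N:\|p\|\le L\}$. It then observes the demand $d_0+D_t$, where $d_0\in(0,\infty)^N$ is known and
$$D_t=\Theta^*p_t+\xi_t .$$
The matrix $\Theta^*$ is unknown, and its operator norm satisfies $\|\Theta^*\|\le K$. The shocks $\xi_{t,i}$ are i.i.d. and centered, with $\mathbb E|\xi_{t,i}|^n\le n!\,\sigma^2Q^{n-2}/2$ for $n\ge2$. Let $\mathscr F_t$ be generated by $\xi_1,\dots,\xi_t$.

The expected revenue is $r_\Theta(p)=p\cdot(d_0+\Theta p)$. Write $r=r_{\Theta^*}$. The pseudo-regret is
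$$\Delta_T=\sum_{t=1}^T\Big(\max_{\mathcal P}r-r(p_t)\Big).$$

As in KST, let $\mathcal C_1=\max\{(Q+KL)KL,\ \sigma^2+K^2\}$. Thus $\mathcal C_1$ is at least each of $\sigma^2$, $QKL$ and $K^2L^2$. Each of their four theorems asserts that, with probability at least $1-\epsilon$, for all $T\geq1$,
$$\Delta_T\le L^2\sqrt{8N\Lambda}\;\sqrt{8\mathcal C_1T\Big(\Gamma+\log\frac2\epsilon\Big)+2K^2NT+R},\qquad \Lambda=\log\Big(1+\frac{2TL^2}{N}\Big).\tag{1}$$
The complexity $\Gamma$ depends on the framework and is given below. The remainder $R$ is nonnegative, and is at least $3L^2\log T$ in their Theorems 1, 3 and 4.

We compare with (1) for $L\ge1$, as their proof implicitly requires; our own bounds hold for all $L>0$. No policy satisfies (1) as $L\to0$. Indeed, for $N=T=1$ and $d_0=KL$, every price loses at least $KL^2/7$ under one of $\Theta^*=\pm K$, while (1) is $O(L^3)$.

### 2.1 $L_0$ Sparsity

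Here $\Theta^*$ has $s\ge1$ nonzero entries. Theorem 1 of KST, stated for $K$ polylogarithmic in $N$, is (1) with
$$\Gamma=s\log\big(eN^2(T+1)\sqrt{K^2N+1}/s\big).$$

### 2.2 Off-Diagonal Sparsity

Here the off-diagonal entries of $\Theta^*$ are $O(1/N)$. Let $\theta$ be the smallest modulus of a nonzero entry. Theorem 2 of KST is (1) with
$$\Gamma=K^2N+CN\log(T/\theta).$$
Their absolute constant $C$ is unspecified, and we take $C=2$.

### 2.3 Spectral Sparsity

Let $(\mu_i,\phi_i)$ be the eigenpairs of a known kernel, with $\mu_i\asymp e^{-qi}$ and $q>0$. For $\kappa=\sum_i a_i\phi_i$ put $\|\kappa\|_\gamma^2=\sum_i a_i^2\mu_i^{-\gamma}$. Given product features $g_1,\dots,g_N$, let $\Theta_\kappa$ have entries $\kappa(g_i-g_j)$.

The framework assumes, for some $0<\beta<\alpha\le1$, that $\Theta^*=\Theta_{\kappa^*}$ with $\|\kappa^*\|_\alpha\le B$, and that $\sup|\kappa|\le c\|\kappa\|_\beta$ for all $\kappa$. Hence
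$$\|\Theta_\kappa\|\le N\sup|\kappa|\le cN\|\kappa\|_\beta .\tag{2}$$
In this framework $K$ is a fixed constant, and $c$ denotes constants that depend only on $\alpha$, $\beta$, $K$ and the kernel. Theorems 3 and 4 of KST are (1) with, respectively,
$$\Gamma=c_{\kappa^*}(N^2T)^{\frac{1-\alpha}{1-\beta}}+c\log^2(8NT)\qquad\text{and}\qquad\Gamma=c\,(B^2+\log^2N+\log^2T),$$
where $B=\|\kappa^*\|_\alpha$ and $c_{\kappa^*}$ may also depend on $\kappa^*$.

### 2.4 Pricing by Elimination from a Menu

The seller knows a class $\mathcal M\subset\{\Theta:\|\Theta\|\le K\}$ that contains $\Theta^*$. Specifying it requires $s$ in Section 2.1, and $\alpha$ and $B$ in Section 2.3. The confidence radii of KST require the same information.

For an integer $H\geq1$, a finite set $F\subset\mathcal P$ is an *$H$-menu* if
$$\max_F r_\Theta\ge\max_{\mathcal P}r_\Theta-4KL^2/H\qquad\text{for all }\Theta\in\mathcal M .$$
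Let $M(H)$ be the smallest size of an $H$-menu. It is nondecreasing in $H$, and finite by Lemma 4.

A *spanner* of a set $A\subset\mathbb R^N$ is a list $y_1,\dots,y_{2N}\in A$, with repetitions allowed, such that every $p\in A$ can be written as
$$p=\sum_iw_i(p)\,y_i\qquad\text{with}\qquad\sum_iw_i(p)^2\le1 .$$
Suppose that the seller charges these $2N$ prices and combines the observed vectors $D_t$ with the weights $w_i(p)$. The result has mean $\Theta^*p$, and its variance is no larger than that of an actual observation at $p$.

**Elimination.** The inputs are a finite set $F\subset\mathcal P$ and a number $x\ge1$. Put $A_0=F$, $\tau_0=KL^2$, and $\tau_k=\min\{KL^2,\ 2L\sqrt{\mathcal C_1x/k}\}$ for $k\geq 1$. Round $k=0,1,2,\dots$ has three steps.

1. If $k\ge1$, spend $2N$ periods charging a spanner of $A_k$. For each $p\in A_k$, let $Y_k(p)$ be the weighted combination just described.
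2. For $p\in A_k$, set $\hat r_k(p)=p\cdot d_0$ if $\tau_k=KL^2$. Otherwise set $\hat r_k(p)=p\cdot\big(d_0+\frac1k\sum_{j=1}^kY_j(p)\big)$.
3. Keep $A_{k+1}=\{p\in A_k:\hat r_k(p)\ge\max_{A_k}\hat r_k-2\tau_k\}$.

**The menu policy.** For $H=1,2,4,\dots$, run elimination afresh during periods $H,\dots,2H-1$, with a smallest $H$-menu and with $x=x_H:=\log(4H^2M(H)/\epsilon)$. All choices follow fixed rules, so the policy is deterministic. It does not use $T$.

## 3. Analysis

Two lemmas give a bound for an arbitrary class $\mathcal M$. Proofs are in Section 5.

**Lemma 1.** *Every nonempty finite set $A\subset\mathbb R^N$ has a spanner.*

**Lemma 2.** *With probability at least $1-2|F|He^{-x}$, elimination satisfies, in each of its periods $t=1,\dots,H$,*
$$\max_Fr-r(p_t)\le\min\Big\{4KL^2,\ 16L\sqrt{\mathcal C_1Nx/t}\Big\}.$$

**Theorem 1.** *Let $\Theta^*\in\mathcal M$ and $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, the menu policy satisfies, for all $T\ge1$,*
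$$\Delta_T\le\min\Big\{8KL^2T,\ \ 125L\sqrt{\mathcal C_1NT\big[\log M(T)+\log(4T^2/\epsilon)\big]}\Big\}.\tag{3}$$
*If $L\ge1$ and $\log(TM(T))=O(\Gamma+1)$, this implies (1) up to a constant factor. For $T\ge N$, the right side of (1) can moreover be divided by $L\sqrt\Lambda$.*

It remains to count prices. Theorems 2–4 follow by substituting each count into (3). Each concerns the menu policy for the class in the preceding lemma, and holds with probability at least $1-\epsilon$ for all $T$ simultaneously.

### 3.1 Analysis of $L_0$ Sparsity

**Lemma 3.** *For the matrices with $\|\Theta\|\le K$ and at most $s$ nonzero entries, $\log M(H)\le s\log(3eN^2H/s)$.*

**Theorem 2.** *Under $L_0$ sparsity,*
$$\Delta_T\le125L\sqrt{\mathcal C_1NT\big[s\log(3eN^2T/s)+\log(4T^2/\epsilon)\big]}.$$

Here $\log(TM(T))=O(\Gamma)$, so we obtain the bound in Theorem 1 of KST, for any $K$.

### 3.2 Analysis of Off-Diagonal Sparsity

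This class has $N^2$ free parameters, but prices have only $N$ coordinates.

**Lemma 4.** *For the class of all matrices with $\|\Theta\|\le K$, $\log M(H)\le N\log(3H)$.*

**Theorem 3.** *Whenever $\|\Theta^*\|\le K$,*
$$\Delta_T\le125L\sqrt{\mathcal C_1NT\big[N\log(3T)+\log(4T^2/\epsilon)\big]}.$$

Since $\theta\le K$ and $K^2-2\log K\ge1$, the complexity in Section 2.2 satisfies $\Gamma\ge N(1+2\log T)$. We therefore obtain the bound in Theorem 2 of KST, with no condition on the off-diagonal entries.

### 3.3 Analysis of Spectral Sparsity

**Lemma 5.** *For the class $\{\Theta_\kappa:\|\kappa\|_\alpha\le B,\ \|\Theta_\kappa\|\le K\}$, $\log M(H)\le c\log^2((2+B)NH)$.*

**Theorem 4.** *Under spectral sparsity,*
$$\Delta_T\le125L\sqrt{\mathcal C_1NT\big[c\log^2((2+B)NT)+\log(4T^2/\epsilon)\big]}.$$

For both complexities in Section 2.3 we have $\log(TM(T))=O(\Gamma+1)$. This gives the bounds in Theorems 3 and 4 of KST, and completes the derivation of all four.

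### 3.4 Analysis of the PAC-Bayesian Policy

The policy of KST starts from a prior $\nu$ on $\{\|\Theta\|\le K\}$. Let $\hat\Theta_t$ be the mean of the distribution proportional to $\exp(-\eta\sum_{j\le t}\|D_j-\Theta p_j\|^2)\,d\nu(\Theta)$, and let
$$C_t=\Big\{\Theta:\|\Theta\|\le K,\ \sum_{j\le t}\|(\Theta-\hat\Theta_t)p_j\|^2\le b_t^2\Big\}.$$
The price $p_{t+1}$ maximizes $r_\Theta(p)$ jointly over $C_t\times\mathcal P$. We allow any $\eta$ with
$$8\max\{\sigma^2,QKL\}\le1/\eta\le32\mathcal C_1,$$
a range that contains the value used in the proof of their Lemma 2.

The prior $\nu$ is the law of $Z(\Theta)$ for a random matrix $\Theta$. Their map $Z(\Theta)=K\Theta/\|\Theta\|$ leaves no mass near $\Theta^*$ when $0<\|\Theta^*\|<K$, so we read it as the truncation $Z(\Theta)=\Theta\min\{1,K/\|\Theta\|\}$. Three of their choices of $\Theta$ are as follows.

- *$L_0$ prior.* Draw a support $J$ with probability proportional to $\zeta^{|J|}/\binom{N^2}{|J|}$, where $\zeta\in(0,1)$. Then draw $\Theta$ uniformly from the Frobenius ball of radius $K'=\sqrt{K^2N+1}$ in $\mathbb R^J$.
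- *Scaling prior.* Take $\Theta_\kappa$ with $\kappa=\sum_iv_iz_i\phi_i$, where the $z_i$ are independent standard normals, $v_i^2=\gamma\mu_i$, and $\gamma\ge1$ has a fixed density.
- *Powers prior.* Do the same with $v_i^2=\mu_i^\gamma$ and $\gamma\in(0,1]$. As in their proof, the density must give positive mass to $(\beta,\alpha]$.

**Lemma 6.** *Suppose that $\nu(\|\Theta-\Theta^*\|\le\delta_t)\ge e^{-G_t}$ for $t\geq1$. Put $b_0=0$ and $b_t^2=3tL^2\delta_t^2+\frac4\eta(G_t+\log\frac2\epsilon)$. With probability at least $1-\epsilon$, for all $T$,*
$$\Delta_T\le L\sqrt{8N\log(1+T/N)}\,\Big(K^2L^2T+\sum_{t<T}b_t^2\Big)^{1/2}.$$

The proof bounds the numerator and denominator of the posterior separately, as in Ghosal et al. (2000). It uses the mixture martingales and the determinant argument of Abbasi-Yadkori et al. (2011); see also Kirschner et al. (2025).

**Theorem 5.** *Let $L\ge1$. With the $L_0$, scaling and powers priors, and radii of the form in Lemma 6, this policy satisfies the bounds in Theorems 1, 3 and 4 of KST, respectively, up to constant factors. These factors may also depend on $\zeta$ or on the density of $\gamma$.*

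**Remark.** The analogue for their off-diagonal prior is false, because that prior makes the diagonal nonnegative. Take $N=1$, $\Theta^*=-K$ and $d_0=KL$. Then $C_t$ contains $\hat\Theta_t\ge0$, so the policy always charges $L$ and loses $KL^2/4$ per period. Allowing both signs would not repair their argument. A ball of radius $\delta\to0$ around a matrix with no zero entry has prior mass $O(\delta^{N^2})$, whereas their estimate needs $\delta^{O(N)}$.

## 4. Discussion

The two factors in (3) have separate sources. The factor $N$ is the number of periods needed to sample every price once, and $\log M(T)$ is the cost of a union bound. Sparsity affects only the latter. If $\sigma,Q,K,L$ are treated as constants, the menu of Lemma 4 alone gives all four bounds, because (1) contains the term $2K^2NT$. For $T\le N^2$ the first bound in (3) suffices, and for $T>N^2$ we have $\Lambda\ge\frac12\log(4T)$.

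Menus can be exponentially large, and we make no claim of computational efficiency. We have not optimized the constant 125. We also leave open whether the policy of KST attains the off-diagonal bound once its prior allows both signs.

## 5. Proofs

For $|a|\le1/(2Q)$, expanding the exponential gives
$$\mathbb Ee^{a\xi_{t,i}}\le1+\frac{a^2\sigma^2}2\sum_{n\ge0}(|a|Q)^n\le e^{a^2\sigma^2}.$$
By independence, every $\mathscr F_{t-1}$-measurable vector $u$ with $\|u\|\le1/(2Q)$ therefore satisfies
$$\mathbb E[e^{u\cdot\xi_t}\mid\mathscr F_{t-1}]\le e^{\sigma^2\|u\|^2}.\tag{4}$$

### 5.1 The Main Argument

**Proof of Lemma 1.** The case $A=\{0\}$ is trivial. Otherwise work in the span of $A$, and choose $y_1,\dots,y_{2N}\in A$ to maximize the determinant of $V=\sum_iy_iy_i^\top$. The maximum is positive. The $2N$ numbers $y_i^\top V^{-1}y_i$ sum to the dimension, which is at most $N$, so one of them is at most $1/2$. Deleting that vector leaves a matrix $W\preceq V$ with $\det W\ge\frac12\det V$. For any $p\in A$, maximality gives
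$$\det V\ge\det(W+pp^\top)=(1+p^\top W^{-1}p)\det W\ge\tfrac12(1+p^\top V^{-1}p)\det V .$$
Hence $p^\top V^{-1}p\le1$. The weights $w_i(p)=y_i^\top V^{-1}p$ satisfy $\sum_iw_i(p)y_i=p$ and $\sum_iw_i(p)^2=p^\top V^{-1}p\le1$. ∎

**Proof of Lemma 2.** We first show that, with the stated probability,
$$|\hat r_k(p)-r(p)|\le\tau_k\qquad\text{for all }p\in A_k\text{ and all }k\text{ with }2Nk\le H.\tag{5}$$
If $\tau_k=KL^2$, this holds because $|p\cdot\Theta^*p|\le KL^2$. Otherwise fix $k$ and $p\in F$. Let $w_t$ be the weight that $p$ assigns to period $t$, with $w_t=0$ once $p$ has been discarded. Each $w_t$ is determined before its round starts, $|w_t|\le1$, and $\sum_{t\le2Nk}w_t^2\le k$. If $p\in A_k$, then
$$k\big(\hat r_k(p)-r(p)\big)=S:=\sum_{t\le2Nk}w_t\,p\cdot\xi_t .$$
Put $\lambda=\tau_k/(2L^2\mathcal C_1)$, so that $\lambda L\le KL/(2\mathcal C_1)\le1/(2Q)$. Applying (4) period by period gives $\mathbb Ee^{\pm\lambda S}\le e^{\lambda^2kL^2\mathcal C_1}$. By Markov's inequality,
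$$\mathbb P(|S|>k\tau_k)\le2e^{\lambda^2kL^2\mathcal C_1-\lambda k\tau_k}=2e^{-k\tau_k^2/(4L^2\mathcal C_1)}=2e^{-x}.$$
A union bound over at most $|F|H$ pairs $(p,k)$ proves (5).

Under (5), a maximizer of $r$ over $F$ is never discarded. Consequently every $p\in A_{k+1}$ has $\max_Fr-r(p)\le4\tau_k$. A period $t$ in round $k+1$ satisfies $t\le2N(k+1)$, so
$$\tau_k\le2L\sqrt{2\mathcal C_1x/(k+1)}\le4L\sqrt{\mathcal C_1Nx/t}.$$
For $k=0$, the first inequality uses $KL\le\sqrt{\mathcal C_1}$ and $x\geq1$. Finally, $\tau_k\le KL^2$. ∎

**Proof of Theorem 1.** By Lemma 2, the run of length $H$ fails with probability at most $\epsilon/(2H)$. These probabilities sum to $\epsilon$. Suppose that no run fails.

Restricting to an $H$-menu costs at most $4KL^2/H$ per period. So each period loses at most $8KL^2$, and a run with $H\le T$ loses at most
$$4KL^2+\sum_{t=1}^H16L\sqrt{\mathcal C_1Nx_H/t}\le36L\sqrt{\mathcal C_1Nx_TH}.$$
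Only these runs meet the first $T$ periods, and their values of $\sqrt H$ sum to at most $(2+\sqrt2)\sqrt T$. This proves (3).

Now let $L\ge1$ and $\log(TM(T))=O(\Gamma+1)$, so that $x_T=O(\Gamma+\log(2/\epsilon))$. If $T\ge N$, then $\Lambda\ge1$, and the second bound in (3) gives both remaining claims. If $T<N$, then $\Lambda\ge T/N$. The right side of (1) is then at least $4KL^2T$, and the first bound in (3) applies. ∎

The three counts use two observations.

**(a)** In a $d$-dimensional normed space, a ball of radius $n\delta$ is covered by at most $(2n+1)^d$ closed balls of radius $\delta$ centered in it. To see this, take a maximal $\delta$-separated subset and compare volumes.

**(b)** If each member of $\mathcal M$ is within operator norm $2K/H$ of a matrix in some finite list, then one optimal price for each listed matrix gives an $H$-menu. This follows from $|r_\Theta(p)-r_{\Theta'}(p)|\le L^2\|\Theta-\Theta'\|$.

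**Proof of Lemma 3.** There are $\binom{N^2}s\le(eN^2/s)^s$ supports of size $s$. By (a), the matrices of norm at most $K$ on each support are covered by $(3H)^s$ balls of radius $K/H$. Apply (b). ∎

**Proof of Lemma 4.** By (a), cover $\mathcal P$ with $(3H)^N$ closed balls of radius $L/H$. From each ball, select a point of $\mathcal P$ that maximizes $p\cdot d_0$. Let $p^*$ be optimal for $\Theta$, and let $p$ be the point selected from a ball containing $p^*$. Then
$$r_\Theta(p^*)-r_\Theta(p)\le p^*\cdot\Theta p^*-p\cdot\Theta p\le2KL\|p^*-p\|\le4KL^2/H.\qquad∎$$

**Proof of Lemma 5.** Let $\kappa_m$ consist of the first $m$ terms of $\kappa$. By (2),
$$\|\Theta_\kappa-\Theta_{\kappa_m}\|\le cNB\sup_{i>m}\mu_i^{(\alpha-\beta)/2}.$$
This is at most $K/H$ for some $m\le c\log((2+B)NH)$ that does not depend on $\kappa$. Then $\Theta_{\kappa_m}$ lies in the ball of radius $2K$ in the span of $\Theta_{\phi_1},\dots,\Theta_{\phi_m}$. By (a), this ball is covered by $(5H)^m$ balls of radius $K/H$. Apply (b). ∎

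### 5.2 The PAC-Bayesian Policy

**Proof of Lemma 6.** Put
$$S_t(\Theta)=\sum_{j\le t}\|(\Theta-\Theta^*)p_j\|^2,\qquad X_t(\Theta)=2\sum_{j\le t}\xi_j\cdot(\Theta-\Theta^*)p_j .$$
The posterior density is proportional to $f=e^{\eta(X_t-S_t)}$. By (4) and the upper bound on $\eta$, both processes $W_t^\pm=\int e^{\pm\eta X_t-\eta S_t/2}\,d\nu$ are nonnegative supermartingales starting at 1. Ville's inequality says that such a process ever exceeds $a$ with probability at most $1/a$. So, with probability at least $1-\epsilon$, neither ever exceeds $2/\epsilon$.

Let $U=\{\|\Theta-\Theta^*\|\le\delta_t\}$, on which $S_t\le tL^2\delta_t^2$. The Jensen and Cauchy–Schwarz inequalities give
$$e^{\eta S_t(\hat\Theta_t)/2}\le\frac{W_t^+}{\int f\,d\nu}\le\frac{W_t^+\int_Uf^{-1}\,d\nu}{\nu(U)^2}\le W_t^+W_t^-\,e^{3\eta tL^2\delta_t^2/2+2G_t}.$$
Thus $S_t(\hat\Theta_t)\le b_t^2$, which means that $\Theta^*\in C_t$ for all $t$.

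Let $V_t=L^2I+\sum_{j\le t}p_jp_j^\top$ and $h_t=p_t^\top V_{t-1}^{-1}p_t\le1$. Write the optimistic matrix of period $t$ as $\Theta^*+E$. Both it and $\Theta^*$ lie in $C_{t-1}$, so $\|EV_{t-1}E^\top\|\le4(K^2L^2+b_{t-1}^2)$. By optimism, period $t$ loses at most
$$p_t\cdot Ep_t\le2L\sqrt{(K^2L^2+b_{t-1}^2)\,h_t}.$$
Moreover, by the arithmetic–geometric mean inequality for the eigenvalues of $V_T$,
$$\sum_{t\le T}h_t\le2\sum_{t\le T}\log(1+h_t)=2\log\frac{\det V_T}{\det V_0}\le2N\log(1+T/N).$$
Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem 5.** We supply $\delta_t$ and $G_t$ for Lemma 6. Truncation at most doubles the distance to $\Theta^*$, since $\|Z(\Theta)-\Theta\|\le\|\Theta-\Theta^*\|$.

*$L_0$ prior.* The true support has probability at least $(1-\zeta)(\zeta s/(eN^2))^s$. Shrink its Frobenius ball toward $\Theta^*$ by the factor $1/(4K't)$. The image stays inside the ball and lies within $1/(2t)$ of $\Theta^*$. So we may take
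$$\delta_t=1/t,\qquad G_t=s\log\frac{4eN^2K't}{\zeta s}-\log(1-\zeta).$$

*Gaussian priors.* Restrict $\gamma$ to a compact interval of positive probability, contained in $(\beta,\alpha]$ for the powers prior. The numbers $\omega_i=v_i^2\mu_i^{-\beta}$ then decay geometrically, uniformly in $\gamma$.

Given $\rho\in(0,1]$, let $\bar\kappa=\sum_iv_iy_i\phi_i$ consist of the terms of $\kappa^*$ with $\mu_i^{\alpha-\beta}>\rho^2$. Then $\|\kappa^*-\bar\kappa\|_\beta\le B\rho$. Also, $\sum_iy_i^2$ is at most $B^2$ times the largest value of $\mu_i^\alpha/v_i^2$ among the retained terms. Hence
$$\sum_iy_i^2\le cB^2\quad\text{(powers)},\qquad\sum_iy_i^2\le B^2\rho^{-2(1-\alpha)/(\alpha-\beta)}\quad\text{(scaling)}.$$

Choose $m\le c\log(2/\rho)$ so that $y_i=0$ for $i>m$ and $\sum_{i>m}\omega_i\le\rho^2/2$. For $i\le m$, the event $|z_i-y_i|\le\rho$ has probability at least $(\rho/4)e^{-y_i^2}$, by bounding the normal density from below. The event $\sum_{i>m}\omega_iz_i^2\le\rho^2$ has probability at least $1/2$, by Markov's inequality. These events are independent, and together they imply $\|\kappa-\bar\kappa\|_\beta\le c\rho$. By (2), we may take
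$$\delta_t=c(1+B)N\rho,\qquad G_t=\sup_\gamma\sum_iy_i^2+c\log^2(2/\rho),$$
with $c\geq1$.

For the powers prior, choose $\rho$ so that $\delta_t=1/t$. Then $G_t\le c(B^2+\log^2(2Nt))$. For the scaling prior, choose $\rho^2=(N^2t)^{-(\alpha-\beta)/(1-\beta)}$. Then
$$t\delta_t^2+G_t\le c(1+B)^2(N^2t)^{\frac{1-\alpha}{1-\beta}}+c\log^2(2Nt),$$
and the factor $L^2$ in $b_t^2$ is at most $\mathcal C_1/K^2$.

In all three cases $\sum_{t<T}b_t^2=O\big(R+\mathcal C_1T(\Gamma+\log\frac2\epsilon)\big)$. Lemma 6 now gives (1) up to a constant factor. ∎
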